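# A Rank Law for Gap Reformulations of Multi-Head Bilevel Optimization with a Linear Shared Layer

Claude

*Autonomous unpublished manuscript*

## Abstract

Many first-order bilevel methods replace the lower-level value function by a cheaper gap, such as the Moreau envelope gap, and bound that gap by a tolerance $\delta$. We determine how much a cheap gap can enforce when $K$ unregularized linear heads share a final linear layer of width $k$. We consider every gap that a possibly randomized procedure certifies for each head separately, from $N$ oracle calls centered at the current head. Suppose the training losses are smooth and strongly convex in the predictor, and the oracle returns Hessian-vector products (for least squares, gradients). Then, for every $\delta>0$, the reformulation admits every collection of predictors whose $k\times K$ matrix of training gradients has rank at most $k-N$. Conjugate gradients enforce this rank bound up to $\mathcal O(\sqrt\delta)$, so the threshold is exact. In particular, $N\le k-K$ calls enforce nothing, while $k$ calls recover the bilevel problem as $\delta\to0$. With a normalized layer, the Moreau envelope gap is worth exactly one call. For coercive convex losses with stochastic gradients, the impossibility result holds with $2N$ in place of $N$. In an explicit meta-learning problem, each missing call turns one learned feature into noise.

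## 1. Introduction

Representation learning is a standard application of bilevel optimization. The upper level (UL) selects a shared representation $x$ using validation data, and the lower level (LL) fits one head $y_i$ per task using training data:

$$\min_{x,y}\ f(x,y)\quad\text{s.t.}\quad y_i\in\arg\min_z g_i(x,z),\qquad i\in[K].\tag{1}$$

The constraints can be written as $g_i(x,y_i)-\min_z g_i(x,z)\le0$, but evaluating them requires an inner solver. A common remedy is to choose a cheaper nonnegative function $c_i$, called a gap, and solve

$$\Phi(\delta)\triangleq\inf_{x,y}\ f(x,y)\quad\text{s.t.}\quad c_i(x,y_i)\le\delta,\qquad i\in[K].\tag{2}$$

The TSP method of Lu (2025) uses the Moreau envelope gap

$$c_i(x,y_i)=g_i(x,y_i)-\min_z\Big\{g_i(x,z)+\frac1{2\gamma}\|z-y_i\|^2\Big\}.\tag{3}$$

This choice removes the inner loop. TSP is applied to multi-head networks with one multiplier per head, and its guarantee concerns the Karush-Kuhn-Tucker (KKT) points of (2).

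Such a guarantee is useful only if (2) is close to (1). However, the UL variable controls the conditioning of the LL problems, and it benefits whenever the gap overlooks a badly trained head. One might try to strengthen (3) by a line search, by momentum, or by a few more inner steps. This raises the following question:

*How many lower-level oracle calls must a gap use before the upper level can no longer evade it?*

### 1.1. Related Work

**Gap Reformulations.** The Moreau envelope reformulation is due to Gao et al. (2023), and was extended to nonconvex LL problems by Liu et al. (2024). BOME (Liu et al., 2022) and V-PBGD (Shen & Chen, 2023) approximate the value function by inner gradient steps under a Polyak-Łojasiewicz condition. Recently, Alcantara et al. (2026) proved KKT complexity bounds for the relaxed Moreau constraint on compact domains, where the relaxation is consistent as $\delta\to0$. Our results show that consistency fails in multi-head models once the heads may have norm of order $\delta^{-1/2}$.

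**Lower Bounds for Bilevel Optimization.** Ji et al. (2022) exhibit a nonvanishing error for iterative differentiation with a short inner loop. Gu et al. (2026) and Pan & Yang (2026) give oracle lower bounds for stochastic problems with a strongly convex LL objective. These results concern the convergence of algorithms. Ours concern the optimal value of the reformulation, so they apply however (2) is solved.

**Query Complexity of Linear Systems.** It is classical that ill-conditioned systems can require a number of matrix-vector products proportional to the dimension (Nemirovsky, 1992), and that Krylov methods can stagnate until their last step (Greenbaum et al., 1996). Sun et al. (2019) and Braverman et al. (2020) treat randomized algorithms by conditioning a Gaussian matrix on the queries. These are the closest precedents for our lower bound, and Lemma 1 adapts their technique. In those works the adversary chooses the whole problem. Here the losses and predictors are given. The adversary chooses only one change of basis, which must stall $K$ solvers at once. The polynomial in Lemma 2 is the classical one for removing outlying eigenvalues (Axelsson & Lindskog, 1986).

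**Symmetry and Data Splitting.** Dinh et al. (2017) used rescaling symmetries to manipulate flatness measures. A scalar rescaling also shrinks (3), but a line search or a normalization undoes this. Our construction keeps the norm of the shared layer of order one. Saunshi et al. (2021) showed that omitting the train-validation split can produce poor representations. Section 4 shows that a cheap gap omits it in part.

### 1.2. Main Contributions of This Work

We work with unregularized linear heads on a final linear layer. Let $\Phi_j$ be the optimal value when the matrix of training gradients need only have rank at most $j$. Thus $\Phi_0$ is the value of (1), and $\Phi_{\min\{k,K\}}$ is the value of training on the validation data alone.

▶ We prove that no $N$-call gap, as defined in Section 2, enforces more than rank $k-N$ for smooth strongly convex losses with a linearized oracle. For coercive convex losses with stochastic gradients, none enforces more than rank $k-2N$.

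▶ In the first setting we give a matching gap, and we place the normalized Moreau gap at $N=1$. To the best of our knowledge, this is the first exact trade-off between the oracle cost of a gap and the problem that it defines.

▶ We construct a least-squares meta-learning problem in which (1) has zero test risk. Every near-optimal solution of (2) has risk at least about $\frac32(k-N)$, and this is tight.

*Table 1.* Optimal value of (2) under A3 and the listed assumption from Section 3.1.

| Gap | Assumption | Optimal value |
|---|---|---|
| Moreau gap (3), normalized layer | A2 | tends to $\Phi_{k-1}$ as $\delta\to0$ |
| any $N$-call gap, sampled oracle | A1 | at most $\Phi_{k-2N}$ for all $\delta>0$ |
| any $N$-call gap, linearized oracle | A2 | at most $\Phi_{k-N}$ for all $\delta>0$ |
| $N$-call Krylov gap | A2 | tends to $\Phi_{k-N}$ as $\delta\to0$ |

Complete proofs are given in the appendices.

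## 2. Gap Reformulations of Multi-Head Bilevel Optimization

**Model.** Write $x=(u,M)$. The parameter $u\in\mathcal U$ defines base features $\phi_u(\xi)\in\mathbb R^k$, and the invertible matrix $M\in\mathbb R^{k\times k}$ is the last shared layer. A rectangular layer of full column rank can be factored as $QM$, with the orthonormal factor $Q$ included in $u$. Head $i$ predicts $\langle y_i,M^\top\phi_u(\xi)\rangle$, so the losses depend on $M$ and $y=[y_1,\dots,y_K]$ only through the *predictors* $\Theta=[\theta_1,\dots,\theta_K]\triangleq My$:

$$g_i(x,y_i)=\ell_i(u,My_i),\qquad f(x,y)=F(u,My).$$

Define

$$r_i\triangleq\nabla_\theta\ell_i(u,\theta_i),\qquad R(u,\Theta)\triangleq[r_1,\dots,r_K],\qquad \Phi_j\triangleq\min\{F(u,\Theta):\operatorname{rank}R(u,\Theta)\le j\}.$$

For convex losses, the constraints of (1) say that $R=0$. The condition $\operatorname{rank}R\le k-N$ says that the heads are training-optimal along some common $N$-dimensional subspace. The other $k-N$ directions are free to fit the validation data. Matrix norms are spectral norms, and $\Pi_V$ is the orthogonal projector onto $V$.

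**Oracles.** Let $h_i(d)\triangleq g_i(x,y_i+d)=\ell_i(u,\theta_i+Md)$. We consider two kinds of reply to a call at $d$.

- The *linearized oracle* returns $h_i(d)$ and $\nabla h_i(0)+\nabla^2h_i(0)d$. For least squares, this is the exact first-order oracle.
- A *sampled oracle* returns a number $a$ and a vector $M^\top q$, where $(a,q)$ is a function of $\theta_i+Md$ and a fresh random sample. This covers exact and mini-batch values and gradients.

**Gaps.** An *$N$-call procedure* starts from $d_0=0$. For $j=1,\dots,N$, it calls the oracle at $d_{j-1}$ and then chooses $d_j\in\mathbb R^k$ as any measurable function of the replies and its own random seed. It is not told $M$ or $y$, and each head has its own procedure. The associated *$N$-call gap* is

$$c_i(x,y_i)\triangleq\mathbb E\Big[h_i(0)-\min_{d\in\operatorname{span}(d_1,\dots,d_N)}h_i(d)\Big].\tag{4}$$

The final minimization is granted for free, and the points $d_j$ need not lie in the span of the gradients. Hence (4) dominates the decrease obtained from $N$ calls of gradient descent, Nesterov's method, Adam, or a quasi-Newton method started at $y_i$. Our impossibility results pass to every gap dominated by (4).

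The following procedure will be optimal. For least squares, it returns the decrease achieved by $N$ conjugate gradient steps.

---

**Algorithm 1** Krylov gap for head $i$ (linearized oracle)

1. Call the oracle at $0$ and set $d_1=\nabla h_i(0)$.
2. For $j=1,\dots,N-1$, call the oracle at $d_j$ and set $d_{j+1}=\nabla^2h_i(0)d_j$.
3. Return $h_i(0)-\min\{h_i(d):d\in\operatorname{span}(d_1,\dots,d_N)\}$.

---

## 3. Theoretical Results

### 3.1. Assumptions

A1. (Convexity) Each $\ell_i(u,\cdot)$ is convex and continuously differentiable, with compact sublevel sets.

A2. (Curvature) Each $\ell_i(u,\cdot)$ is twice continuously differentiable, with $\mu I\preceq\nabla^2_\theta\ell_i\preceq LI$ for some $\mu>0$.

A3. (Regularity) The set $\mathcal U$ is compact. The maps $F$, $\nabla_\Theta F$ and $R$ are continuous, and $F$ has compact sublevel sets.

A2 implies A1. Together with A1, A3 ensures that each $\Phi_j$ is attained. Below, $C$ denotes a constant that may depend on the problem and on $N$, but not on $\delta$.

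### 3.2. Oracle Complexity of Enforcing the Lower-Level Problem

Our first result says that predictors with a low-rank gradient matrix can be hidden from any gap.

**Theorem 1.** (*Evading an $N$-Call Gap*). *Fix $u$, $\Theta$, $N\ge1$, and $N$-call gaps $c_1,\dots,c_K$. Let $R=R(u,\Theta)$, and suppose that one of the following holds.*

*(i) A2 holds, the oracle is linearized, and $\operatorname{rank}R\le k-N$.*

*(ii) A1 holds, the oracle is sampled, and $\operatorname{rank}R\le k-2N$.*

*(iii) A1 holds, the oracle is sampled, the procedures are additionally told $y$, and $\Theta^\top R=0$ and $\operatorname{rank}R+\operatorname{rank}\Theta\le k-2N$.*

*Then, for every $\delta>0$, there is an invertible $M$ such that*

$$\sum_{i=1}^Kc_i\big((u,M),M^{-1}\theta_i\big)<\delta,\qquad C_k^{-1}\le\|M\|\le C_k,$$

*where $C_k$ depends only on $k$. In case (i), if the procedures are deterministic and $\delta\le1$, one can also ensure $\|M^{-1}\|\le C\delta^{-1/2}$.*

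Changing $M$ with $\Theta$ fixed does not change $f$. Theorem 1 therefore bounds the optimal value of (2), and Algorithm 1 attains the bound.

**Theorem 2.** (*Rank Law*). *Suppose that A2 and A3 hold and $1\le N\le k$.*

*(a) All $N$-call gaps with the linearized oracle satisfy $\Phi(\delta)\le\Phi_{k-N}$ for every $\delta>0$.*

*(b) The Krylov gap satisfies $\Phi(\delta)\ge\Phi_{k-N}-C\sqrt\delta$ for every $0<\delta\le1$.*

*Under A1 and A3, with a sampled oracle and $2N\le k$, part (a) holds with $\Phi_{k-2N}$ in place of $\Phi_{k-N}$.*

**Corollary 1.** *Under A2 and A3, with the linearized oracle, the following hold.*

*(a) If $N\le k-K$, then $\Phi(\delta)=\min F$ for every $N$-call gap and every $\delta>0$.*

*(b) Suppose that $\nabla_\Theta F\ne0$ at some solution of (1). Then $N$-call gaps with $\Phi(\delta)\to\Phi_0$ as $\delta\to0$ exist if and only if $N\ge k$.*

For example, take $k=32$ and $K=8$, the sizes in the multi-head experiment of Lu (2025). In our model, the training data then have no effect on the optimal value unless the gap spends at least 25 calls per head.

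The next corollary locates the Moreau gap on this scale.

**Corollary 2.** *Suppose that A2 and A3 hold. Use the gap (3) with any fixed $\gamma>0$, and add the constraint $\|M\|=1$ to (2). Then $\Phi(\delta)\le\Phi_{k-1}$ for every $\delta>0$, and $\Phi(\delta)\ge\Phi_{k-1}-C\sqrt\delta$ for $\delta\le1$.*

For least squares, even the optimal gap puts no barrier between the true solutions and the spurious ones.

**Corollary 3.** *Suppose that A2 and A3 hold, each $\ell_i(u,\cdot)$ is quadratic, and $F(u,\cdot)$ is convex. Use the Krylov gap with $N\le k$ and any $\delta>0$. From every feasible point $((u,M_0),y)$ of (1), there is a continuous feasible path of (2) along which $f$ does not increase. It ends at a minimizer of $F(u,\cdot)$ subject to $\operatorname{rank}R\le k-N$.*

*Remark 1 (Penalties and weight decay).* Since $\delta$ is arbitrary in Theorem 1, the upper bounds on $\Phi(\delta)$ also hold for $\inf\{f+\sum_i\lambda_ic_i\}$, for all fixed multipliers $\lambda_i\ge0$. Lu (2025) suggests a small $\ell_2$ penalty to obtain bounded level sets. If $\omega(\|M\|_F^2+\|y\|_F^2)$ is added to $f$, then for deterministic procedures and $\delta\le1$, Theorem 2(a) becomes $\Phi(\delta)\le\Phi_{k-N}+C\omega/\delta$. A UL penalty with $\omega=o(\delta)$ is therefore no remedy.

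*Remark 2 (Conditioning).* The order $\delta^{-1/2}$ in Theorem 1 is optimal. One gradient step of size $1/(L\|M\|^2)$ decreases $h_i$ by at least $\|r_i\|^2/(2L\|M\|^2\|M^{-1}\|^2)$. So if $R\ne0$, evading the Krylov gap requires $\|M\|\|M^{-1}\|=\Omega(\delta^{-1/2})$.

*Remark 3 (Scope).* Case (iii) shows that when $2K+2N\le k$, knowing $y$ enforces at most the $K^2$ equations $\Theta^\top R=0$, out of the $kK$ equations $R=0$. The theorems do not cover LL regularizers, nonlinear last layers, or gaps that read $M$ in order to whiten the features. Nor do they cover algorithms that track the exact value function across outer iterations. The auxiliary variable of TSP tracks the proximal point in (3), so its target problem is the one in Corollary 2, without the normalization.

### 3.3. Proof Sketch

***Hiding the Useful Directions.*** Choose a subspace $V$ orthogonal to every $r_i$. By convexity, moving along $V$ improves no head. We let the rows of $M$ that map into $V$ form a Gaussian matrix, and we scale the other rows by a small $\eta$. To make progress, a procedure must then find a direction very close to the kernel of the Gaussian block. The next lemma prevents this.

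**Lemma 1.** *Let $Z$ have independent Gaussian entries with unit variance and arbitrary means. An observer successively reveals products $Z^\top q$ and $Ze$, choosing each vector from the earlier products and independent randomness. Suppose that the right vectors $e_1,\dots,e_N$ are orthonormal. Let $S_j=\operatorname{span}(Ze_1,\dots,Ze_{j-1})$, and let $U_j$ be the span of the left vectors $q$ used before $e_j$. Suppose that for each $j$ there is always a unit vector $w_j\perp S_j$ with $\operatorname{dist}(w_j,U_j)\ge1/\kappa$. Then, for every $t>0$, with probability at least $1-N\kappa t$,*

$$\|Zd\|\ge t^N\|Z\|^{1-N}\|d\|\qquad\text{for all }d\in\operatorname{span}(e_1,\dots,e_N).$$

Counting dimensions supplies $w_j$ when $\dim V=2N$. For the linearized oracle, $U_j$ is the image of $S_j$ under a positive definite matrix, and $\dim V=N$ suffices.

***Finding a Common Subspace.*** For the converse, the heads have different Hessians and different Krylov spaces. Nevertheless, all of them control the same $N$ directions.

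**Lemma 2.** *Under A2, let $V$ be spanned by $N$ leading orthonormal eigenvectors of $MM^\top$. Then the Krylov gap satisfies $c_i\ge\frac{\mu}{4L^2}\|\Pi_Vr_i\|^2$ for every $i$.*

## 4. An Example in Representation Learning

We now show that the loss in optimal value can be a loss in test performance.

**Setup.** Let $\mathbb R^{2k}=\mathcal S\oplus\mathcal S^\perp$, where $\mathcal S$ is spanned by the first $k$ coordinate vectors $\mathbf e_1,\dots,\mathbf e_k$. There is one task for each of the $K=8k^3$ triples

$$t_i\in\{\pm\sqrt k\,\mathbf e_j\}_{j\le k},\qquad n_i,\,n_i'\in\{\pm\sqrt{2k}\,\mathbf e_{k+j}\}_{j\le k}.$$

The true parameter is $t_i$. The training and validation observations are $a_i=t_i+n_i$ and $b_i=t_i+n_i'$. For a uniformly random task, they are independent and identically distributed given $t_i$. The base representation is a matrix $u=Q\in\mathbb R^{2k\times k}$ with orthonormal columns, and

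$$\ell_i(Q,\theta)=\tfrac12\|Q\theta-a_i\|^2,\qquad F(Q,\Theta)=\frac1{2K}\sum_i\|Q\theta_i-b_i\|^2.$$

A2 and A3 hold with $\mu=L=1$. At test time a head is fitted to the training observation alone, giving

$$\operatorname{Risk}(Q)\triangleq\frac1{2K}\sum_i\|QQ^\top a_i-t_i\|^2.$$

**Theorem 3.** *Every solution of (1) has zero risk. Let $1\le N\le k$, and take any $N$-call gaps with exact gradients and any $\delta>0$. Then every feasible point of (2) with $f\le\Phi(\delta)+\epsilon$ satisfies*

$$\operatorname{Risk}(Q)\ge\tfrac32(k-N)-3\epsilon.$$

*The same holds with $N=1$ for the Moreau gap, with or without the constraint $\|M\|=1$. For the Krylov gap and $\delta,\epsilon\le1$, every such point also satisfies $\operatorname{Risk}(Q)\le\frac32(k-N)+\epsilon+C\sqrt\delta$.*

**Discussion.** The proof shows that $\frac23\operatorname{Risk}(Q)=\operatorname{tr}(QQ^\top\Pi_{\mathcal S^\perp})$, which measures how many learned features are pure noise. Each missing call thus costs one feature. Predicting zero has risk $k/2$. For $k\ge2$ and small $\epsilon$, solving the Moreau reformulation to global accuracy $\epsilon$ is worse than not learning at all, however small $\delta$ is.

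## 5. Concluding Remarks

In the model studied here, with curvature as in A2 and a linearized oracle, each call enforces exactly one of the $k$ optimality equations of each head. The UL variable chooses which equations these are. The normalized Moreau gap enforces one, and no gap in our class becomes faithful before it has spent enough calls to solve a $k$-dimensional linear system. Improving the reformulation behind TSP therefore requires either that cost or a departure from the model, such as whitening the features or regularizing the heads. For general convex losses with sampled gradients, we have not determined the exact threshold.

## A. Preliminaries

### A.1. Proof of Lemma 1

Equip the space of matrices with the Frobenius inner product, so that $Z-\mathbb EZ$ is a standard Gaussian vector. Each product reveals the orthogonal projection of this vector onto a subspace determined by the past. Projections of a standard Gaussian onto orthogonal subspaces are independent. By induction, given the past, the component of $Z-\mathbb EZ$ orthogonal to all revealed subspaces is standard Gaussian on that orthogonal complement.

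Just before $Ze_j$ is revealed, the complement is

$$\{X:\ X^\top q=0\ \text{ for all }q\in U_j,\quad Xe_l=0\ \text{ for all }l<j\}.$$

Choose $w_j$ as a function of the past. Since $e_j\perp e_l$ for $l<j$, the projection of $w_je_j^\top$ onto this complement is $(\Pi_{U_j^\perp}w_j)e_j^\top$. Hence $\langle w_j,Ze_j\rangle$ is conditionally Gaussian, with standard deviation $\operatorname{dist}(w_j,U_j)\ge1/\kappa$. Its density is at most $\kappa/\sqrt{2\pi}$, and therefore

$$\mathbb P\big(\operatorname{dist}(Ze_j,S_j)\le t\big)\le\mathbb P\big(|\langle w_j,Ze_j\rangle|\le t\big)\le\kappa t.$$

With probability at least $1-N\kappa t$, all $N$ distances exceed $t$. Their product equals the product of the singular values of $[Ze_1,\dots,Ze_N]$. Each singular value is at most $\|Z\|$, so the smallest is at least $t^N\|Z\|^{1-N}$. $\square$

### A.2. Proof of Lemma 2

Drop the index $i$. Let $H=\nabla^2_\theta\ell(u,\theta)$, $A=M^\top HM$, $b=M^\top r$ and $P=MM^\top$. Algorithm 1 searches the space $\mathcal K=\operatorname{span}(b,Ab,\dots,A^{N-1}b)$.

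Let $\alpha_1\ge\dots\ge\alpha_k>0$ be the eigenvalues of $A$, and let $\beta_j$ be the coordinates of $b$ in an orthonormal eigenbasis. Put

$$\pi(s)=\prod_{j\le N}(1-s/\alpha_j),\qquad d=-A^{-1}(I-\pi(A))b.$$

Since $\pi(0)=1$, we have $d\in\mathcal K$. Direct substitution gives

$$\Delta\triangleq-\langle b,d\rangle-\tfrac12d^\top Ad=\frac12\sum_j\beta_j^2\,\frac{1-\pi(\alpha_j)^2}{\alpha_j}.$$

For $j\le N$ we have $\pi(\alpha_j)=0$. For $j>N$ we have $0\le\pi(\alpha_j)\le1-\alpha_j/\alpha_N$, so $1-\pi(\alpha_j)^2\ge\alpha_j/\alpha_N$. In both cases the fraction is at least $1/(\alpha_j+\alpha_N)$. Thus

$$\Delta\ge\tfrac12b^\top(A+\alpha_NI)^{-1}b=\tfrac12r^\top(H+\alpha_NP^{-1})^{-1}r.$$

Let $p_N$ be the $N$th largest eigenvalue of $P$. From $A\preceq LM^\top M$ we get $\alpha_N\le Lp_N$. Hence

$$(H+\alpha_NP^{-1})^{-1}\succeq L^{-1}(I+p_NP^{-1})^{-1}\succeq(2L)^{-1}\Pi_V,$$

and $\Delta\ge\|\Pi_Vr\|^2/(4L)$.

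Finally, A2 gives $h(sd)-h(0)\le s\langle b,d\rangle+\frac{Ls^2}{2\mu}d^\top Ad$ for every $s$. Taking $s=\mu/L$ yields $c\ge\mu\Delta/L$. $\square$

## B. Proof of Theorem 1

**Step 1: A random layer.** In case (i), set $m=N$ and $\kappa=L/\mu$. Otherwise set $m=2N$ and $\kappa=1$. Let $T=\operatorname{range}\Theta$ in case (iii), and $T=\{0\}$ otherwise.

By hypothesis, $T\perp\operatorname{range}R$, and there is an $m$-dimensional subspace $V$ orthogonal to both. Write $\mathbb R^k=V\oplus V'\oplus T$ as an orthogonal sum, so that every $r_i$ lies in $V'$. For $0<\eta\le1$, define

$$M=\begin{pmatrix}G_1&G_2&0\\0&\eta I&0\\0&0&I\end{pmatrix},$$

where $G=[G_1\ G_2]:T^\perp\to V$ has independent standard Gaussian entries.

Choose $C_0$, depending only on $k$, so that the event $\mathcal E=\{\|G\|\le C_0,\ \|G_1^{-1}\|\le C_0\}$ has probability at least $3/4$. On $\mathcal E$, we have $C_0^{-1}\le\|M\|\le C_0+1$, and block inversion gives $\|M^{-1}\|\le C/\eta$.

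Write $d'=\Pi_{T^\perp}d$. Since $M^\top r_i=\eta r_i$,

$$|\langle r_i,Md\rangle|\le\eta\|r_i\|\,\|d'\|.\tag{5}$$

In case (iii) we have $y=M^{-1}\Theta=\Theta$, so $y$ carries no information about $G$.

**Step 2: Simulating one procedure.** Fix a head $i$. When its procedure selects $d_j$, choose a unit vector $e_j\in T^\perp$, orthogonal to $e_1,\dots,e_{j-1}$, such that $d_j'\in\operatorname{span}(e_1,\dots,e_j)$. This is possible because $\dim T^\perp\ge N$. Reveal $Ge_j$. Then $Md_j$ and $h_i(d_j)$ are known.

*Cases (ii) and (iii).* Take $Z=G$. The reply at $d_j$, for $0\le j<N$, is $(a,M^\top q)$, where $(a,q)$ is determined by $Md_j$ and the sample. Revealing $G^\top\Pi_Vq$ determines this reply.

Only $j$ left vectors precede $e_j$, so $\dim(S_j+U_j)\le2j-1<m$. A unit vector $w_j\in V$ orthogonal to $S_j+U_j$ satisfies the hypothesis of Lemma 1 with $\kappa=1$. Moreover, $\|Md\|\ge\|Zd'\|$.

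*Case (i).* Write $H=\nabla^2_\theta\ell_i(u,\theta_i)$ in blocks $H_{ab}$ with respect to $V\oplus V'$. Let $B=[0\ \ I]$, and take

$$Z=G+\eta H_{11}^{-1}H_{12}B.$$

This is a deterministic shift of $G$, so revealing $Ze_j$ is equivalent to revealing $Ge_j$. Completing the square gives

$$M^\top HM=Z^\top H_{11}Z+\eta^2B^\top\big(H_{22}-H_{21}H_{11}^{-1}H_{12}\big)B.\tag{6}$$

The last term is deterministic and positive semidefinite. The first reply, $\nabla h_i(0)=\eta r_i$, is also deterministic. After each $Ze_j$, reveal $Z^\top(H_{11}Ze_j)$. By (6) and linearity, these products determine the reply at $d_j$.

It follows that $U_j=H_{11}S_j$. Since $\dim S_j<m$, there is a unit vector $w_j\in V$ orthogonal to $S_j$. The vector $H_{11}^{-1}w_j$ is orthogonal to $U_j$, so

$$\operatorname{dist}(w_j,U_j)\ge\frac{\langle w_j,H_{11}^{-1}w_j\rangle}{\|H_{11}^{-1}w_j\|}\ge\frac\mu L.$$

Lemma 1 therefore applies. Equation (6) also gives $L\|Md\|^2\ge\mu\|Zd\|^2$.

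*All cases.* On $\mathcal E$ we have $\|Z\|\le C_0+\kappa$. For $t>0$, put

$$s=\kappa^{-1/2}\,t^N(C_0+\kappa)^{1-N},$$

which does not depend on $\eta$. By Lemma 1, there is an event $\mathcal B_i$ of probability at most $N\kappa t$ such that, on $\mathcal E\setminus\mathcal B_i$,

$$\|Md\|\ge s\|d'\|\qquad\text{for all }d\in\operatorname{span}(d_1,\dots,d_N).\tag{7}$$

**Step 3: Bounding the decrease.** Let $D_i$ be the largest distance from $\theta_i$ to a point of the sublevel set $\{\theta:\ell_i(u,\theta)\le\ell_i(u,\theta_i)\}$. Suppose that (7) holds, and take $d$ in the span with $h_i(d)\le h_i(0)$. Then $\|Md\|\le D_i$. Convexity, (5) and (7) give

$$h_i(0)-h_i(d)\le-\langle r_i,Md\rangle\le\eta\|r_i\|D_i/s.\tag{8}$$

Under A2, strong convexity improves this to

$$h_i(0)-h_i(d)\le\frac{\eta\|r_i\|}{s}\|Md\|-\frac\mu2\|Md\|^2\le\frac{\eta^2\|r_i\|^2}{2\mu s^2}.\tag{9}$$

**Step 4: Fixing the layer.** The decrease never exceeds $\Gamma_i\triangleq\ell_i(u,\theta_i)-\min\ell_i(u,\cdot)$. By (8),

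$$\mathbb E_G\Big[\mathbf 1_{\mathcal E}\sum_ic_i\Big]\le\sum_i\big(N\kappa t\,\Gamma_i+\eta\|r_i\|D_i/s\big).$$

Choose $t$ and then $\eta$ so that the right side is at most $\delta/2$. Since $\mathbb P(\mathcal E)\ge3/4$, some $G\in\mathcal E$ satisfies $\sum_ic_i\le2\delta/3$. No independence between heads is used.

For deterministic procedures in case (i), take instead $t=1/(4KN\kappa)$. Then $\mathcal E\setminus\bigcup_i\mathcal B_i$ has probability at least $1/2$. On this event, (9) gives $\sum_ic_i\le C\eta^2$. Taking $\eta$ to be a small multiple of $\sqrt\delta$ completes the proof. $\square$

## C. Proof of the Rank Law

### C.1. Proof of Theorem 2

For part (a), apply Theorem 1(i) to a minimizer $(u,\Theta)$ defining $\Phi_{k-N}$. The resulting point is feasible for (2) and has $f=\Phi_{k-N}$. The claim for sampled oracles follows in the same way from Theorem 1(ii).

For part (b), take a feasible point, and let $V$ be as in Lemma 2. Then $\|\Pi_Vr_i\|\le2L\sqrt{\delta/\mu}$ for all $i$. Let $\theta_i'$ minimize $\ell_i(u,\cdot)$ over $\theta_i+V$. Its gradient is orthogonal to $V$, so strong convexity gives $\mu\|\theta_i-\theta_i'\|^2\le\langle\Pi_Vr_i,\theta_i-\theta_i'\rangle$. Consequently,

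$$\Pi_VR(u,\Theta')=0,\qquad\|\theta_i'-\theta_i\|\le\|\Pi_Vr_i\|/\mu\le C\sqrt\delta.\tag{10}$$

In particular, $\operatorname{rank}R(u,\Theta')\le k-N$.

It suffices to consider points with $f\le\Phi_0+1$. By A3, the corresponding pairs $(u,\Theta)$ lie in a compact set, and $F$ is uniformly Lipschitz in $\Theta$ on every bounded neighborhood of that set. Hence

$$\Phi_{k-N}\le F(u,\Theta')\le f+C\sqrt\delta.\qquad\square$$

### C.2. Proof of Corollary 1

Since $R$ has $K$ columns, $\Phi_j=\min F$ for $j\ge K$. Theorem 2(a) then gives (a).

For (b), take a solution of (1) and a head $i$ with $\nabla_{\theta_i}F\ne0$. A small change of $\theta_i$ alone decreases $F$ and leaves $\operatorname{rank}R\le1$. Thus $\Phi_1<\Phi_0$. For $N<k$, Theorem 2(a) gives $\Phi(\delta)\le\Phi_{k-N}\le\Phi_1$ for all $\delta>0$. For $N\ge k$, use the Krylov gap with $k$ calls and both parts of Theorem 2. $\square$

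### C.3. Proof of Corollary 2

When $\|M\|=1$, the function $h_i$ is convex and $L$-smooth. Substituting its linear lower bound and its quadratic upper bound in (3) gives

$$\frac{\|M^\top r_i\|^2}{2(L+1/\gamma)}\le c_i\le\frac\gamma2\|M^\top r_i\|^2.$$

If $\operatorname{rank}R\le k-1$, choose a unit vector $w$ orthogonal to every $r_i$, and set $M=ww^\top+\eta(I-ww^\top)$ with $0<\eta\le1$. Then $\|M\|=1$ and $c_i\le\gamma\eta^2\|r_i\|^2/2$. Taking $\eta$ small proves the upper bound.

Conversely, at a feasible point let $w$ be a leading left singular vector of $M$. Then $|\langle w,r_i\rangle|\le\|M^\top r_i\|\le C\sqrt\delta$. Apply the argument around (10) with $V=\operatorname{span}(w)$. $\square$

### C.4. Proof of Corollary 3

Let $\Theta^0=M_0y$, and let $\Theta^1$ be the rank-constrained minimizer. Theorem 1(i) supplies a layer $M$ that makes $\Theta^1$ feasible. The Krylov gap at fixed predictors is unchanged when $M$ is multiplied on the right by an orthogonal matrix. We may therefore assume that $\det M$ and $\det M_0$ have the same sign.

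First move from $M_0$ to $M$ through invertible matrices, keeping $\Theta=\Theta^0$. Along this path $f$ is constant and all gaps vanish.

Then keep $M$ fixed and move along $\Theta^s=(1-s)\Theta^0+s\Theta^1$. The losses are quadratic, so $R(u,\Theta^s)=sR(u,\Theta^1)$. The Krylov spaces do not depend on $s>0$, and each gap equals $s^2$ times its final value. The path is thus feasible.

The whole segment satisfies the rank constraint. Hence the convex function $s\mapsto F(u,\Theta^s)$ is minimized on $[0,1]$ at $s=1$, and is therefore nonincreasing. $\square$

## D. Proof of Theorem 3

Write $\mathbb E$ for the average over tasks. The vectors $t,n,n'$ are centered and independent, with $\mathbb E\,tt^\top=\Pi_{\mathcal S}$ and $\mathbb E\,nn^\top=\mathbb E\,n'n'^\top=2\Pi_{\mathcal S^\perp}$. Let $\Pi=QQ^\top$ and $\tau=\operatorname{tr}(\Pi\,\Pi_{\mathcal S^\perp})$, so that $\operatorname{tr}(\Pi\,\Pi_{\mathcal S})=k-\tau$. Then

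$$\operatorname{Risk}(Q)=\tfrac12\mathbb E\|(I-\Pi)t\|^2+\tfrac12\mathbb E\|\Pi n\|^2=\tfrac32\tau.$$

**The bilevel problem.** Feasibility in (1) means $\theta_i=Q^\top a_i$, which gives $F=\operatorname{Risk}(Q)+k$. Every minimizer therefore has zero risk.

**Lower bound.** Take $Q=[\mathbf e_1,\dots,\mathbf e_N,\mathbf e_{k+1},\dots,\mathbf e_{2k-N}]$. Take the first $N$ coordinates of $\theta_i$ from $Q^\top a_i$ and the others from $Q^\top b_i$. The first $N$ rows of $R$ vanish, and

$$F=\tfrac12\big(3k-N-2(k-N)\big)=\tfrac12(k+N).$$

For least squares, exact gradients coincide with the linearized oracle. So Theorem 2(a) gives $\Phi(\delta)\le(k+N)/2$. Corollary 2 gives the same bound with $N=1$ for the Moreau gap, and removing the normalization can only lower $\Phi(\delta)$.

On the other hand, every point satisfies

$$F\ge\tfrac12\mathbb E\|(I-\Pi)b\|^2=k-\tau/2.$$

Thus $f\le\Phi(\delta)+\epsilon$ forces $\tau\ge k-N-2\epsilon$, which is the claimed bound.

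**Upper bound.** For the Krylov gap, take $V$ and $\Theta'$ from (10). As in Appendix C.1, $F(Q,\Theta')\le(k+N)/2+\epsilon+C\sqrt\delta$.

Let $\widetilde V=QV$ and $\alpha=\operatorname{tr}(\Pi_{\widetilde V}\Pi_{\mathcal S^\perp})$. Since $\widetilde V$ has codimension $k-N$ in the range of $Q$, we have $\alpha\ge\tau-(k-N)$. By (10), $\Pi_{\widetilde V}Q\theta_i'=\Pi_{\widetilde V}a_i$. Therefore

$$F(Q,\Theta')\ge\tfrac12\mathbb E\|\Pi_{\widetilde V}(a-b)\|^2+\tfrac12\mathbb E\|(I-\Pi)b\|^2=2\alpha+k-\frac\tau2\ge k-2(k-N)+\frac32\tau.$$

Combining the two bounds on $F(Q,\Theta')$ yields $\frac32\tau\le\frac32(k-N)+\epsilon+C\sqrt\delta$. $\square$
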